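\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\msa}{\widehat{\mu}}
\newcommand{\covsa}{\widehat{\Sigma}}
\newcommand{\Co}{\mathrm{Co}}
\newcommand{\Va}{\mathrm{Va}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Recourse Surrogates Are Operator Monotone Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recourse tells a rejected applicant what to change, and it is useful only if it survives the retraining of the predictive model. Bui, Nguyen, Yue and Nguyen generate recourses from a linear surrogate that is robust to shifts of the class covariance matrices. They prove that the Bures divergence makes this surrogate an $\ell_2$-regularized minimax probability machine, and that the Fisher-Rao and LogDet divergences make it a reweighted one. We extend these individual equivalences to a classification. We let the means and the covariances shift jointly, and we ask only that the divergence does not increase under contractions and additive noise. The resulting robust surrogates are exactly the nominal surrogates of the matrices $\covsa_y+h_y(\covsa_y)$, where $h_y$ is a non-negative operator monotone function. We also characterize the induced regularizers by a necessary and sufficient condition. As consequences, every scale-invariant divergence of this kind induces class reweighting, and the large-radius limits of the slope fill the convex hull of the ridge path. Finally, hedging more against the unfavorable class retains at least the fraction $2\sqrt{\chi}/(1+\chi)$ of the validity, where $\chi$ is the condition number of its covariance matrix. This constant is sharp.
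\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a machine learning model declines a loan or a job application, the applicant needs to know which changes would reverse the decision. Such a recommendation is called a \emph{recourse}~\cite{ustun}. Carrying it out takes time, and the model may be retrained before the applicant returns. One remedy is to solve a min-max problem over the parameters of a linear approximation of the model~\cite{roar,dirrac}. Bui, Nguyen, Yue and Nguyen~\cite{bui} instead make the approximation itself robust, so that the recourse can be found by a projection or by a mixed-integer program.

Their approximation is the coverage-validity-aware surrogate (CVAS). It separates two clusters of locally sampled points using their first two moments, while an adversary moves each covariance matrix within a divergence ball. The CVAS coincides with a robust version of the minimax probability machine (MPM) of Lanckriet et al.~\cite{lanckriet}, who showed that a Frobenius ball adds a multiple of the identity to the covariance matrix. The main result of~\cite[Section~4]{bui} treats three more divergences: Bures gives $\ell_2$-regularization, while Fisher-Rao and LogDet give class reweighting. For the last two, a larger ball around the unfavorable class raises the validity of the surrogate. For the Frobenius and Bures balls it may lower the validity~\cite[Section~5]{bui}, and no bound on the loss is given. Uncertain means are treated in~\cite[Appendix~C]{bui} for ellipsoids of equal radii.

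Many other equivalences between robustness and regularization are known. Gelbrich balls of mean-covariance pairs yield a Euclidean norm penalty~\cite{gelbrich}, and Wasserstein balls yield norm penalties for large classes of losses~\cite{wu,chu}. Kullback-Leibler balls around a Gaussian distribution reduce to a univariate calibration~\cite{elghaoui,gao}. Each of these results fixes the type of divergence in advance. The closest axiomatic treatment that we know of is due to Yue et al.~\cite{yue}, who derive shrinkage estimators from a class of spectral divergences; see also~\cite{scope}. Their problem is covariance estimation, and their worst-case matrix shares its eigenvectors with the nominal one. In the CVAS problem the adversary inflates the variance along the slope of the surrogate, so the two matrices need not commute.

These works leave three questions open for the CVAS. Which regularizations can robustness produce? Are reweighting and $\ell_2$-regularization the only ones? How much validity can an unsuitable divergence cost?

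\subsection{From Individual Divergences to a Data-Processing Axiom}

We answer these questions under one assumption: two clusters do not move further apart if both are mapped through the same contraction and blurred by the same independent noise. We call such divergences \emph{monotone}. The four divergences of~\cite{bui} are monotone, and so are all seven in~\cite[Table~1]{yue}. We do not assume convexity, continuity or a closed form.

The answer involves operator monotone functions, and it draws on ideas from the interpolation theory of Hilbert spaces. Donoghue~\cite{donoghue} showed that these functions describe the exact \emph{quadratic} interpolation norms. Ameur~\cite{ameur03,ameur14} showed that general exact interpolation norms are those that are monotone in the $K$-functional. Petz's classification of monotone metrics~\cite{petz} is similar in spirit. We show that the excess of the squared robust regularizer over the nominal variance satisfies an interpolation inequality, although this excess need not be quadratic or convex. A semidefinite duality argument then identifies every subgradient of the regularizer, and hence the surrogate.

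\subsection{Contributions}
Our results are the following.
\begin{itemize}[leftmargin=5mm]
\item Classification of robust surrogates. Under joint mean-covariance ambiguity with monotone divergences, every robust surrogate is the nominal surrogate of the matrices $\covsa_y+h_y(\covsa_y)$ for some non-negative operator monotone functions $h_y$. Every pair of such functions occurs (Theorem~\ref{thm:main}).
\item Classification of regularizers. We give a necessary and sufficient condition for a regularizer to be induced by a monotone divergence (Theorem~\ref{thm:reg}).
\item Reweighting and beyond. Every scale-invariant monotone divergence induces class reweighting, with weights given by a univariate problem (Theorem~\ref{thm:reweight}). This contains the Fisher-Rao and LogDet theorems of~\cite{bui}, and it gives closed-form weights for Fisher-Rao balls with uncertain means. The weighted quadratic divergence gives a surrogate that no combination of the regularizers in~\cite{bui} reproduces (Counterexample~\ref{ex:counter}).
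\item Guarantees for recourse generation. We determine all large-radius limits of the covariance-robust surrogate (Proposition~\ref{prop:limit}). We also prove a sharp bound on the loss of validity, and we show that reweighting is the only regularization under which no loss can occur (Theorem~\ref{thm:tradeoff}).
\end{itemize}

Section~\ref{sec:model} sets up the robust surrogate, and Section~\ref{sec:main} states the two classification theorems. Section~\ref{sec:examples} applies them to specific divergences. Section~\ref{sec:validity} studies the effect of the radius. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Linear Surrogates under Mean and Covariance Shifts}\label{sec:model}

Let $\mc Y=\{-1,+1\}$, where $+1$ is the favorable label. Class $y$ has nominal mean $\msa_y\in\R^d$ and nominal covariance matrix $\covsa_y\succ0$. We assume that $a=\msa_{+1}-\msa_{-1}\neq0$, and we put $\mc W=\{w:a^\top w=1\}$. For $S\succeq0$ we write $\|w\|_S=\sqrt{w^\top Sw}$, and $\|A\|$ is the spectral norm of a matrix $A$.

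A surrogate $\theta=(w,b)$ with $w\ne0$ predicts the sign of $w^\top x-b$. We identify surrogates that differ by a positive factor. The margin of $\theta$ on a cluster with label $y$ and moments $(\mu,\Sigma)$ is
\[
M_y(\theta;\mu,\Sigma)=\sup\{\kappa\ge0:~y(w^\top\mu-b)\ge\kappa\|w\|_\Sigma\},\qquad \sup\emptyset=0 .
\]
For $\Sigma\succ0$, this is the Mahalanobis distance from $\mu$ to the halfspace with the opposite label. The \emph{coverage} and the \emph{validity} of~\cite{bui} are
\[
\Co(\theta)=M_{+1}(\theta;\msa_{+1},\covsa_{+1})\qquad\text{and}\qquad\Va(\theta)=M_{-1}(\theta;\msa_{-1},\covsa_{-1}).
\]
Given matrices $S_{+1},S_{-1}\succ0$, their \emph{nominal surrogate} is the maximizer of $\min_yM_y(\theta;\msa_y,S_y)$. By~\cite{lanckriet} and~\cite[Section~2]{bui}, this surrogate and its value $\kappa$ are given by
\begin{equation}\label{eq:nominal}
w=\arg\min_{v\in\mc W}\sum_{y\in\mc Y}\|v\|_{S_y},\qquad \kappa=\Big(\sum_{y\in\mc Y}\|w\|_{S_y}\Big)^{-1},\qquad b=w^\top\msa_{+1}-\kappa\|w\|_{S_{+1}} .
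\end{equation}
The minimizer is unique because the objective is strictly convex on $\mc W$.

\subsection{Monotone Divergences}

A \emph{divergence} is a function $\varphi(\mu,\Sigma\parallel\msa,\covsa)\in[0,\infty]$ that is defined in every dimension for $\Sigma\succeq0$ and $\covsa\succ0$, and that vanishes exactly when the two pairs agree. It is a \emph{covariance divergence} if it is infinite for $\mu\neq\msa$ and otherwise depends only on the two matrices. We then write $\varphi(\Sigma\parallel\covsa)$.

\begin{definition}[Monotone divergence]\label{def:monotone}
A divergence $\varphi$ is \emph{monotone} if
\[
\varphi(A\mu+\eta,\,A\Sigma A^\top+N\parallel A\msa+\eta,\,A\covsa A^\top+N)\le\varphi(\mu,\Sigma\parallel\msa,\covsa)
\]
for all $A\in\R^{d'\times d}$ with $\|A\|\le1$, all $\eta\in\R^{d'}$, and all $N\succeq0$ with $A\covsa A^\top+N\succ0$. It is \emph{scale-invariant} if $\varphi(s\mu,s^2\Sigma\parallel s\msa,s^2\covsa)$ does not depend on $s>0$.
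\end{definition}

A function $h$ on $(0,\infty)$ is \emph{operator monotone} if $0\prec X\preceq Y$ implies $h(X)\preceq h(Y)$ for Hermitian matrices of every size. Let $\mc L$ be the convex cone of non-negative operator monotone functions. It contains $1$, $x$, $\sqrt x$ and $\log(1+x)$. We use two classical facts~\cite{loewner,kubo}.
\begin{enumerate}[label=(L\arabic*),leftmargin=12mm]
\item\label{L1} A function $h$ belongs to $\mc L$ if and only if there is a finite non-negative measure $\nu$ on $[0,1]$ with
\[
h(x)=\int k_t(x)\,\nu(\mathrm dt),\qquad\text{where}\quad k_t(x)=\frac{x}{t+(1-t)x}.
\]
\item\label{L2} If $h\in\mc L\setminus\{0\}$, then $h>0$ and the function $x/h(x)$ belongs to $\mc L$.
\end{enumerate}

We normalize the Fisher-Rao distance between non-degenerate Gaussian distributions by taking the squared length element
\begin{equation}\label{eq:fr}
2\,\mathrm d\mu^\top\Sigma^{-1}\mathrm d\mu+\Tr\big[(\Sigma^{-1}\mathrm d\Sigma)^2\big].
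\end{equation}
For equal means, this gives the distance $\|\log(\covsa^{-1/2}\Sigma\covsa^{-1/2})\|_F$ used in~\cite{bui}.

\begin{proposition}[Families of monotone divergences]\label{prop:families}
The following divergences are monotone.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item The Fisher-Rao distance and every $f$-divergence with $f$ strictly convex at $1$, taken between $\mc N(\mu,\Sigma)$ and $\mc N(\msa,\covsa)$ and set to $\infty$ for singular $\Sigma$. These are also scale-invariant.
\item The type-$p$ Wasserstein distance between $\mc N(\mu,\Sigma)$ and $\mc N(\msa,\covsa)$, for $1\le p<\infty$.
\item The covariance divergence $\QQ_{h,\ell}(\Sigma\parallel\covsa)=\|h(\covsa)^{-1/2}(\Sigma-\covsa)\ell(\covsa)^{-1/2}\|_F^2$, for $h,\ell\in\mc L\setminus\{0\}$.
\item Sums, maxima, positive multiples and positive powers of monotone divergences, and their restrictions to $\mu=\msa$.
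\end{enumerate}
\end{proposition}

\subsection{Optimality Conditions}

Fix monotone divergences $\varphi_{+1},\varphi_{-1}$, which may differ, and radii $\rho_y\ge0$. A \emph{robust surrogate} is a maximizer of
\begin{equation}\label{eq:robust}
\kappa^\star=\sup_\theta~\min_{y\in\mc Y}~\inf\big\{M_y(\theta;\mu,\Sigma):~\varphi_y(\mu,\Sigma\parallel\msa_y,\covsa_y)\le\rho_y\big\}.
\end{equation}
With one covariance divergence for both classes, this is the covariance-robust CVAS of~\cite[Section~3]{bui}. If $\kappa^\star=0$, then every surrogate is optimal, so we only study the case $\kappa^\star>0$. This case always holds for covariance divergences with bounded balls.

A monotone divergence is invariant under a common translation of the means. We therefore define the \emph{regularizer} induced by $\varphi$, at radius $\rho$ and level $\kappa>0$, as
\begin{equation}\label{eq:tau}
\tau(w;S)=\sup\big\{\kappa^{-1}w^\top\mu+\|w\|_\Sigma:~\varphi(\mu,\Sigma\parallel0,S)\le\rho\big\}.
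\end{equation}
For a covariance divergence, $\tau$ is the worst-case standard deviation and does not depend on $\kappa$. We write $\tau_y(w,\kappa)$ for~\eqref{eq:tau} with $(\varphi,\rho,S)=(\varphi_y,\rho_y,\covsa_y)$. Subdifferentials are always taken in $w$. The next result adapts the reformulation in~\cite[Section~3.1]{bui} to uncertain means.

\begin{proposition}[Optimality conditions]\label{prop:opt}
If $\kappa^\star>0$, then both balls in~\eqref{eq:robust} are bounded and a robust surrogate exists. If both balls are bounded, then $(w,b)$ is a robust surrogate with value $\kappa>0$ if and only if there exist $g_y\in\partial\tau_y(w,\kappa)$ such that
\begin{equation}\label{eq:kkt}
a=\kappa(g_{+1}+g_{-1})\qquad\text{and}\qquad y(w^\top\msa_y-b)=\kappa\,\tau_y(w,\kappa)\quad\forall y\in\mc Y .
\end{equation}
In particular, a positive $\kappa^\star$ is the unique positive root of $\kappa\min_{w\in\mc W}\sum_y\tau_y(w,\kappa)=1$, and the robust slopes in $\mc W$ are the minimizers at $\kappa=\kappa^\star$.
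\end{proposition}

\section{Classification of Robust Surrogates}\label{sec:main}

\subsection{Equivalence with Operator Monotone Regularization}

Our main result describes all the surrogates that monotone divergences can produce.

\begin{theorem}[Robust surrogates]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item Let $\varphi_{+1},\varphi_{-1}$ be monotone and suppose that $\kappa^\star>0$. For every robust surrogate $\theta$ there exist $h_{+1},h_{-1}\in\mc L$ such that $\theta$ is the nominal surrogate~\eqref{eq:nominal} of the matrices
\begin{equation}\label{eq:plugin}
S_y=\covsa_y+h_y(\covsa_y),\qquad y\in\mc Y,
\end{equation}
and the value of this nominal problem is $\kappa^\star$.
\item Conversely, let $h_{+1},h_{-1}\in\mc L$. There exist monotone covariance divergences and radii such that, in every dimension and for all nominal moments, the robust surrogate is unique and equals the nominal surrogate of~\eqref{eq:plugin}.
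\end{enumerate}
\end{theorem}

By~\ref{L1}, the cone $\mc L$ is generated by the curve $t\mapsto k_t$. Its endpoint $k_0(x)=1$ adds a multiple of the identity, and its endpoint $k_1(x)=x$ reweights the class. We will see in Section~\ref{sec:examples} that the four divergences of~\cite{bui} use only these two endpoints. Theorem~\ref{thm:main} says that the remaining functions $k_t$ are the only further ingredients.

The matrices~\eqref{eq:plugin} commute with the nominal ones, although the worst-case covariance matrices generally do not. The means stay at their nominal values, although the adversary may move them. The functions $h_y$ in part~(i) may depend on the instance, as they already do for the Bures divergence. Theorem~\ref{thm:main} is obtained from Proposition~\ref{prop:opt} and the following description of the subgradients.

\begin{proposition}[Subgradients]\label{prop:subgrad}
Let $\tau$ be a finite regularizer induced by a monotone divergence. For every $S\succ0$, $w\neq0$ and $g\in\partial\tau(w;S)$, there exists $h\in\mc L$ such that $\tau(w;S)\,g=(S+h(S))w$.
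\end{proposition}

\subsection{Characterization of the Regularizers}

We next give a description that does not depend on the instance. The \emph{profile} of a pair $(w,S)$ is the function
\[
K_{w,S}(t)=w^\top k_t(S)w,\qquad t\in[0,1].
\]
It joins $K_{w,S}(0)=\|w\|_2^2$ to $K_{w,S}(1)=\|w\|_S^2$, and it is a normalized form of the quadratic $K$-functional~\cite{ameur14}. Let $\mc K$ be the set of all profiles, from all dimensions, with the pointwise order.

\begin{theorem}[Regularizers]\label{thm:reg}
Let $\tau(w;S)$ be a real-valued function defined for all $d$, all $w\in\R^d$ and all $d\times d$ matrices $S\succ0$. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=9mm]
\item The function $\tau$ is induced by a monotone divergence, at some radius and level.
\item Each $\tau(\cdot\,;S)$ is a norm, and there is a non-decreasing functional $\Phi:\mc K\to[0,\infty)$ with
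\[
\tau(w;S)^2=w^\top Sw+\Phi(K_{w,S})\qquad\forall w,~S.
\]
\item The function $\tau$ is induced by a monotone covariance divergence.
\end{enumerate}
\end{theorem}

Some assumption on the divergence is needed for a result of this kind. If monotonicity is dropped, the construction in our proof realizes every norm that dominates $\|\cdot\|_S$.

\section{Examples of Monotone Regularizations}\label{sec:examples}

We treat scale-invariant divergences in Section~\ref{sec:scale}, the Quadratic and Bures divergences in Section~\ref{sec:bures}, and the weighted quadratic divergence in Section~\ref{sec:weighted}.

\subsection{Scale-Invariant Surrogates}\label{sec:scale}

The reweighting found in~\cite{bui} for the Fisher-Rao and LogDet divergences is a consequence of monotonicity and scale invariance alone.

\begin{theorem}[Reweighted surrogate]\label{thm:reweight}
Suppose that $\varphi_y$ is monotone and scale-invariant, and that its balls of radius $\rho_y$ are bounded. Then
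\[
\tau_y(w,\kappa)=c_y(\kappa)\|w\|_{\covsa_y},\qquad c_y(\kappa)=\sup\big\{m/\kappa+s:~m\in\R,~s\ge0,~\varphi_y(m,s^2\parallel0,1)\le\rho_y\big\}.
\]
If this holds for both classes and $\kappa^\star>0$, then the robust slope is the unique minimizer of $\sum_yc_y(\kappa^\star)\|w\|_{\covsa_y}$ over $\mc W$. For the Fisher-Rao distance~\eqref{eq:fr} with uncertain mean and covariance,
\begin{equation}\label{eq:frweight}
c_y(\kappa)=\cosh(\rho_y/2)+\sqrt{1+2/\kappa^2}\,\sinh(\rho_y/2).
\end{equation}
\end{theorem}

When the mean is fixed, the univariate Fisher-Rao constraint is $|\log s^2|\le\rho_y$, so $c_y=\exp(\rho_y/2)$. For the LogDet divergence, $c_y^2$ is the larger root of $x-\log x-1=\rho_y$. These are the weights in~\cite[Sections~4.3 and~4.4]{bui}. Formula~\eqref{eq:frweight} does not require evaluating the Fisher-Rao distance between multivariate Gaussian distributions with different means.

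\subsection{Quadratic and Bures Surrogates}\label{sec:bures}

We place the known formulas within the classification. The Quadratic divergence $\QQ_{k_0,k_0}$ gives $\tau(w;S)=\|w\|_{S+\sqrt\rho I}$~\cite{lanckriet}. Thus $\Phi(K)=\sqrt\rho\,K(0)$, and $h$ is constant. A ball of radius $r$ in the unsquared Bures distance gives $\tau(w;S)=\|w\|_S+r\|w\|_2$~\cite{bui,gelbrich}. In Theorem~\ref{thm:reg} and Proposition~\ref{prop:subgrad} we may then take
\[
\Phi(K)=r^2K(0)+2r\sqrt{K(0)K(1)},\qquad h(x)=\frac{r\,\tau(w;S)}{\|w\|_2}+\frac{r\|w\|_2}{\|w\|_S}\,x .
\]
In all four examples of~\cite{bui}, therefore, $\Phi$ depends only on the endpoints of the profile and $h$ is affine.

\subsection{Weighted Quadratic Surrogate}\label{sec:weighted}

The interior of the profile is needed for a divergence listed in~\cite[Table~1]{yue}, namely $\QQ_{k_1,k_0}(\Sigma\parallel\covsa)=\Tr[(\Sigma-\covsa)^2\covsa^{-1}]$.

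\begin{proposition}[Weighted quadratic divergence]\label{prop:weighted}
Let $\varphi=\QQ_{k_1,k_0}$, and choose orthonormal coordinates in which $S=\diag(\lambda_1,\dots,\lambda_d)$. Then
\[
\tau(w;S)^2=w^\top Sw+\sqrt\rho\,\Omega(w),\qquad\Omega(w)=\Big(\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}w_i^2w_j^2\Big)^{1/2}.
\]
For $w\ne0$, Proposition~\ref{prop:subgrad} holds with $h(x)=\frac{\sqrt\rho}{\Omega(w)}\sum_jw_j^2\,\frac{2\lambda_jx}{\lambda_j+x}$.
\end{proposition}

\begin{counterexample}\label{ex:counter}
Let $\covsa_{+1}=\covsa_{-1}=S=\diag(1,2,3)$ and $a=(1,1,1)^\top$. Take $\rho_{+1}=0$, $\rho_{-1}>0$ and $\varphi_{-1}=\QQ_{k_1,k_0}$. By~\eqref{eq:kkt} and Proposition~\ref{prop:weighted}, a robust slope satisfies $f(S)w=a$ for a positive, strictly concave function $f$. Hence $1/w_i=f(i)$ and
\[
2/w_2>1/w_1+1/w_3 .
\]
Now minimize over $\mc W$ any non-trivial non-negative combination of $\|w\|_S$, $\|w\|_2$ and norms $\|w\|_{S+rI}$ with $r>0$. The first-order condition has the form $(\alpha S+\beta I)w=a$, which forces $2/w_2=1/w_1+1/w_3$. Thus no combination of the regularizers in~\cite{bui} reproduces this surrogate, even if the weights are tuned to the instance.
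\end{counterexample}

\section{Limiting Surrogates and Validity Guarantees}\label{sec:validity}

In recourse generation, one raises $\rho_{-1}$ to move the surrogate away from the unfavorable cluster. We first ask where the surrogate ends up. The \emph{ridge slopes} of class $y$ and their convex hull are
\[
w_{y,t}=\frac{(tI+(1-t)\covsa_y)^{-1}a}{a^\top(tI+(1-t)\covsa_y)^{-1}a},\qquad\mc R_y=\conv\{w_{y,t}:t\in[0,1]\}.
\]
By~\cite[Section~5]{bui}, the Quadratic and Bures slopes tend to $w_{y,1}$ as $\rho_y\to\infty$, and the Fisher-Rao and LogDet slopes tend to $w_{y,0}$. The full set of limits is $\mc R_y$.

\begin{proposition}[Limiting surrogates]\label{prop:limit}
Fix $y\in\mc Y$ and $\rho_{-y}$. Let $\varphi_{+1},\varphi_{-1}$ be monotone covariance divergences with bounded balls, and suppose that $\varphi_y(s\covsa_y\parallel\covsa_y)<\infty$ for all $s>1$. For each $\rho_y$, let $(w,b)$ be a robust surrogate with $w\in\mc W$. As $\rho_y\to\infty$,
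\[
\mathrm{dist}(w,\mc R_y)\to0\qquad\text{and}\qquad w^\top\msa_{-y}-b\to0 .
\]
Conversely, every point of $\mc R_y$ is the limit of $w$ for some such $\varphi_y$.
\end{proposition}

The hyperplane thus approaches the mean of the opposite class, but it may rotate on the way, and the rotation can lower the validity. The next theorem gives the exact worst case.

\begin{theorem}[Sharp coverage-validity trade-off]\label{thm:tradeoff}
Let $\varphi_{+1},\varphi_{-1}$ be monotone, and suppose that $\rho_{+1}=0$ or that $\varphi_{+1}$ is scale-invariant. Let $\theta$ and $\theta'$ be robust surrogates, with positive values, for the radii $(\rho_{+1},\rho_{-1})$ and $(\rho_{+1},\rho'_{-1})$, where $\rho_{-1}>\rho'_{-1}\ge0$. Put $\chi=\lambda_{\max}(\covsa_{-1})/\lambda_{\min}(\covsa_{-1})$.
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item We have
\[
\Co(\theta)\le\Co(\theta')\qquad\text{and}\qquad\Va(\theta)\ge\frac{2\sqrt\chi}{1+\chi}\,\Va(\theta').
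\]
If $\varphi_{-1}$ is scale-invariant, the factor can be replaced by $1$. All these inequalities are strict when the two optimal values differ.
\item For every $\covsa_{-1}$, the factor $2\sqrt\chi/(1+\chi)$ is the best possible, already for the Quadratic divergence with $\rho_{+1}=\rho'_{-1}=0$.
\item Let $\rho_{+1}=\rho'_{-1}=0$, and fix $\covsa_{-1}$, $\varphi_{-1}$ and a radius $\rho_{-1}$ whose ball is bounded. Then $\Va(\theta)\ge\Va(\theta')$ holds for all $\msa_{+1}$, $\msa_{-1}$, $\covsa_{+1}$ and all such $\theta$ if and only if $\tau_{-1}(\cdot,\kappa)$ is a multiple of $\|\cdot\|_{\covsa_{-1}}$ for every $\kappa>0$.
\end{enumerate}
\end{theorem}

The Fisher-Rao and LogDet weights increase strictly with the radius, so part~(i) contains the trade-off in~\cite[Section~5]{bui}. It also removes the condition $\rho_{+1}=0$ imposed there, and it allows uncertain means. Part~(iii) shows that the failure observed in~\cite{bui} for the Quadratic and Bures surrogates occurs for every regularization other than reweighting.

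\section{Conclusions}

For divergences that do not increase under contractions and noise, robustifying the CVAS is equivalent to adding an operator monotone function of each covariance matrix to that matrix. The regularizations found in~\cite{bui} come from the two endpoints of the curve that generates these functions. Reweighting alone guarantees that validity does not decrease, and the loss under any other regularization is bounded sharply in terms of a condition number. Our analysis requires positive definite nominal covariance matrices. Like the theory in~\cite{bui}, it concerns the moment-based validity of the surrogate and does not certify an individual recourse against a retrained model.

\appendix

\section{Proofs}\label{sec:proofs}

Let $S$ and $S'$ be positive definite matrices, possibly of different sizes. We call a matrix $A$ \emph{admissible for $(S,S')$} if $\|A\|\le1$ and $ASA^\top\preceq S'$. For a regularizer $\tau$, we define the excess
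\[
\Delta(w;S)=\tau(w;S)^2-w^\top Sw .
\]
We will often use that $g$ is a subgradient of a norm $\tau$ at $w$ if and only if $g^\top v\le\tau(v)$ for all $v$, with equality at $v=w$.

\subsection{Proofs of Section~\ref{sec:model}}

The first lemma is a form of Hansen's inequality~\cite{hansen}. We include the standard argument.

\begin{lemma}[Profile inequality]\label{lem:profile}
If $A$ is admissible for $(S,S')$, then $K_{A^\top w,S}\le K_{w,S'}$ for all $w$, and $Ah(S)A^\top\preceq h(S')$ for all $h\in\mc L$.
\end{lemma}

\begin{proof}
At $t=0$ and $t=1$, the first claim restates admissibility. For $0<t<1$,
\[
K_{w,S'}(t)=w^\top\big((1-t)I+t(S')^{-1}\big)^{-1}w=\min_{u+v=w}\Big\{\frac{\|u\|_2^2}{1-t}+\frac{\|v\|_{S'}^2}{t}\Big\}.
\]
A splitting $w=u+v$ gives a splitting $A^\top w=A^\top u+A^\top v$ with $\|A^\top u\|_2\le\|u\|_2$ and $\|A^\top v\|_S\le\|v\|_{S'}$. This proves the first claim. The second follows by integrating against the measure in~\ref{L1}.
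\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
Let $A,\eta,N$ be as in Definition~\ref{def:monotone}, and put $\Sigma'=A\Sigma A^\top+N$ and $\covsa'=A\covsa A^\top+N$. If $\Sigma\succ0$, then $\Sigma'$ has the same kernel as $\covsa'$, so $\Sigma'\succ0$. Let $\xi\sim\mc N(\eta,N)$ be independent of all other variables.

(i) For $f$-divergences, apply the data-processing inequality to the channel $x\mapsto Ax+\xi$. For the Fisher-Rao distance, consider a curve of pairs $(\mu,\Sigma)$ and its image. The matrix $C=(\Sigma')^{-1/2}A\Sigma^{1/2}$ satisfies $CC^\top\preceq I$. The normalized velocities $u=\Sigma^{-1/2}\dot\mu$ and $U=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ are mapped to $Cu$ and $CUC^\top$. Hence the squared speed $2\|u\|_2^2+\|U\|_F^2$ does not increase, and neither does the distance. These arguments do not use $\|A\|\le1$. Applying them with $N=0$ to $A=sI$ and to $A=s^{-1}I$ gives scale invariance.

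(ii) If $(X,\widehat X)$ couples the two distributions, then $(AX+\xi,A\widehat X+\xi)$ couples their images, and $\|A(X-\widehat X)\|_2\le\|X-\widehat X\|_2$.

(iii) By Lemma~\ref{lem:profile}, the matrix $C_h=h(\covsa')^{-1/2}Ah(\covsa)^{1/2}$ satisfies $\|C_h\|\le1$, and so does $C_\ell$. The claim follows from
\[
h(\covsa')^{-1/2}(\Sigma'-\covsa')\ell(\covsa')^{-1/2}=C_h\big[h(\covsa)^{-1/2}(\Sigma-\covsa)\ell(\covsa)^{-1/2}\big]C_\ell^\top .
\]

(iv) Each of these operations preserves the inequality in Definition~\ref{def:monotone}. For the restriction, note that equal means have equal images.
\end{proof}

The next lemma transfers monotonicity from the divergence to its regularizer.

\begin{lemma}[Interpolation inequality]\label{lem:transfer}
Let $\tau$ be induced by a monotone divergence at radius $\rho$ and level $\kappa$.
\begin{enumerate}[label=(\alph*),leftmargin=9mm]
\item If $A$ is admissible for $(S,S')$, then $0\le\Delta(A^\top w;S)\le\Delta(w;S')$ for all $w$.
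\item If $\tau(w;S')<\infty$ for one pair $(w,S')$ with $w\ne0$, then all balls of radius $\rho$ are bounded. In this case $\tau(\cdot\,;S)$ is a norm for every $S$ and at every level.
\item In the situation of~(b), the function $V(w,\kappa)=\kappa\tau(w;S)$ is continuous in $(w,\kappa)$. For $w\neq0$ it is strictly increasing in $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mc B(S)$ be the ball of radius $\rho$ around $(0,S)$. It contains its center. It is also invariant under $(\mu,\Sigma)\mapsto(-\mu,\Sigma)$, by monotonicity with $A=-I$. Hence $\tau(\cdot\,;S)$ is convex, even, positively homogeneous and at least $\|\cdot\|_S$.

(a) Put $v=A^\top w$, $N=S'-ASA^\top$ and $n=w^\top Nw\ge0$. If $(\mu,\Sigma)\in\mc B(S)$, then $(\pm A\mu,A\Sigma A^\top+N)\in\mc B(S')$. With $m=|v^\top\mu|/\kappa$, we obtain
\[
\tau(w;S')^2\ge\Big(m+\sqrt{\|v\|_\Sigma^2+n}\Big)^2\ge(m+\|v\|_\Sigma)^2+n .
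\]
Taking the supremum gives $\tau(w;S')^2\ge\tau(v;S)^2+n$. Since $n=w^\top S'w-v^\top Sv$, this is the claim.

(b) Fix any $(v,S)$. The matrix $A=\eps wv^\top/\|w\|_2^2$ is admissible for $(S,S')$ when $\eps>0$ is small, and $A^\top w=\eps v$. By~(a), $\tau(v;S)<\infty$. Letting $v$ range over the coordinate vectors bounds the entries of $\mu$ and the diagonal of $\Sigma$ on $\mc B(S)$. Thus $\mc B(S)$ is bounded, and $\tau(\cdot\,;S)$ is finite at every level.

(c) We have $V(w,\kappa)=\sup_{\mc B(S)}\{w^\top\mu+\kappa\|w\|_\Sigma\}$, and this formula also defines $V(w,0)\ge0$. Since $\mc B(S)$ is bounded, $V$ is locally Lipschitz. It is convex in $\kappa$. If $(\mu,\Sigma)\in\mc B(S)$ and $s\in[0,1]$, then $(s\mu,s^2\Sigma+(1-s^2)S)\in\mc B(S)$. For $w\neq0$ and $\kappa>0$, it follows that
\[
V(w,\kappa)\ge\max_{0\le s\le1}\Big\{sV(w,0)+\kappa\sqrt{1-s^2}\,\|w\|_S\Big\}=\sqrt{V(w,0)^2+\kappa^2\|w\|_S^2}>V(w,0).
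\]
A convex function on $[0,\infty)$ whose only minimizer is $0$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\kappa>0$. By the definition of $M_y$, translation invariance and the evenness of $\tau_y$, the objective of~\eqref{eq:robust} at $(w,b)$ is at least $\kappa$ if and only if
\begin{equation}\label{eq:level}
y(w^\top\msa_y-b)\ge\kappa\tau_y(w,\kappa)\qquad\forall y\in\mc Y .
\end{equation}
Put $F(w,\kappa)=\kappa\sum_y\tau_y(w,\kappa)$. For a given $w\neq0$, some $b$ satisfies~\eqref{eq:level} if and only if $a^\top w\ge F(w,\kappa)$.

Suppose that $\kappa^\star>0$. Then~\eqref{eq:level} holds for some $w\ne0$ and $\kappa>0$, so both balls are bounded by Lemma~\ref{lem:transfer}(b). Since $F(w,\kappa)\ge\kappa\sum_y\|w\|_{\covsa_y}$, the value $\kappa^\star$ is finite. Choose $\kappa_n\uparrow\kappa^\star$ and unit vectors $w_n$ with $a^\top w_n\ge F(w_n,\kappa_n)$. By Lemma~\ref{lem:transfer}(c), any limit point $w$ satisfies $a^\top w\ge F(w,\kappa^\star)$. Hence a robust surrogate exists.

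Let $(w,b)$ be a robust surrogate with value $\kappa>0$. We claim that
\begin{equation}\label{eq:dominate}
a^\top v\le F(v,\kappa)\qquad\forall v\in\R^d .
\end{equation}
Otherwise, continuity would give $a^\top v\ge F(v,\kappa')$ for some $v\ne0$ and $\kappa'>\kappa$, which contradicts optimality. Adding the two inequalities~\eqref{eq:level} gives $a^\top w\ge F(w,\kappa)$. Therefore both are tight, and $a\in\partial F(w,\kappa)$. The sum rule for subdifferentials yields~\eqref{eq:kkt}.

Conversely, \eqref{eq:kkt} implies both~\eqref{eq:level} and~\eqref{eq:dominate}. By Lemma~\ref{lem:transfer}(c), we then have $a^\top v<F(v,\kappa')$ for all $v\ne0$ and $\kappa'>\kappa$. Hence $(w,b)$ is optimal and $\kappa=\kappa^\star$.

Finally, $w\in\mc W$ satisfies $a\in\partial F(w,\kappa)$ if and only if it minimizes $F(\cdot,\kappa)$ over $\mc W$ with value $1$. This gives the last assertion.
\end{proof}

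\subsection{Proofs of Section~\ref{sec:main}}

The following lemma is the main step. It is an analogue, for a single pair of vectors, of Donoghue's theorem on quadratic norms~\cite{donoghue}. The function $h$ in its proof is obtained by shorting a matrix pencil in the sense of~\cite{shorted}.

\begin{lemma}[Operator monotone representation]\label{lem:key}
Let $S\succ0$, $w\neq0$ and $z\in\R^d$. Suppose that $z^\top Lw\le0$ for every $L\in\R^{d\times d}$ with
\begin{equation}\label{eq:dissipative}
L+L^\top\preceq0\qquad\text{and}\qquad SL+L^\top S\preceq0 .
\end{equation}
Then $z=h(S)w$ for some $h\in\mc L$.
\end{lemma}

\begin{proof}
Consider the convex cone $\mc C=\{P+SQ:P,Q\succeq0\}\subset\R^{d\times d}$, where $P$ and $Q$ are symmetric. It is closed, because $\Tr[P+SQ]\ge\Tr[P]+\lambda_{\min}(S)\Tr[Q]$ keeps $P$ and $Q$ bounded along any convergent sequence in $\mc C$. Under the trace inner product, the polar cone of $\mc C$ consists of the matrices $L$ satisfying~\eqref{eq:dissipative}. Since $\Tr[L^\top zw^\top]=z^\top Lw$, the bipolar theorem gives $zw^\top\in\mc C$. After transposing, we find $P,Q\succeq0$ with
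\begin{equation}\label{eq:PQ}
wz^\top=P+QS .
\end{equation}
For $x>0$, define
\[
h(x)=\inf\{u^\top(P+xQ)u:~w^\top u=1\}.
\]

We first show that $h\in\mc L$. Let $h_\eps$ be the same function with $P$ replaced by $P+\eps I$. Diagonalizing $P+\eps I$ and $Q$ simultaneously by a congruence gives
\[
h_\eps(x)=\frac{1}{w^\top(P+\eps I+xQ)^{-1}w}=\Big(\sum_j\frac{p_j}{1+q_jx}\Big)^{-1},
\]
where $p_j,q_j\ge0$ and not all $p_j$ vanish. Inversion reverses the order of positive definite matrices. Using this twice shows that $h_\eps$ is operator monotone. As $\eps\downarrow0$, the functions $h_\eps$ decrease pointwise to $h$, so $h\in\mc L$.

Now let $e$ be an eigenvector of $S$ with eigenvalue $\lambda$. By~\eqref{eq:PQ},
\[
(P+\lambda Q)e=(z^\top e)\,w .
\]
If $w^\top e\ne0$, then $u=e/(w^\top e)$ satisfies the first-order conditions of the convex problem that defines $h(\lambda)$. Hence $h(\lambda)=z^\top e/w^\top e$. If $w^\top e=0$, then $e^\top(P+\lambda Q)e=0$. This forces $(P+\lambda Q)e=0$, and so $z^\top e=0$. In both cases $e^\top z=h(\lambda)e^\top w=e^\top h(S)w$. The eigenvectors span $\R^d$, and therefore $z=h(S)w$.
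\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subgrad}]
We omit $S$ from the arguments of $\tau$ and $\Delta$, and we put $z=\tau(w)g-Sw$. For every $\delta\in\R^d$,
\[
\tau(w+\delta)^2\ge\tau(w)^2+2\tau(w)\big(\tau(w+\delta)-\tau(w)\big)\ge\tau(w)^2+2\tau(w)g^\top\delta .
\]
Subtracting $\|w+\delta\|_S^2$ gives
\begin{equation}\label{eq:lower}
\Delta(w+\delta)\ge\Delta(w)+2z^\top\delta-\|\delta\|_S^2 .
\end{equation}
Let $L$ satisfy~\eqref{eq:dissipative}. For every $v$, differentiation shows that $\|e^{sL}v\|_2^2$ and $\|e^{sL}v\|_S^2$ are non-increasing in $s$. Hence $(e^{sL})^\top$ is admissible for $(S,S)$ when $s\ge0$. Lemma~\ref{lem:transfer}(a) and~\eqref{eq:lower} give
\[
0\ge\Delta(e^{sL}w)-\Delta(w)\ge2s\,z^\top Lw+O(s^2)\qquad\text{as }s\downarrow0 .
\]
Thus $z^\top Lw\le0$. By Lemma~\ref{lem:key}, $z=h(S)w$ for some $h\in\mc L$.
\end{proof}

We can now prove the two classification theorems.

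\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\theta=(w,b)$ and $\kappa=\kappa^\star$, and take $g_y$ from~\eqref{eq:kkt}. Proposition~\ref{prop:subgrad} provides $h_y\in\mc L$ with $\tau_y(w,\kappa)g_y=S_yw$, where $S_y$ is given by~\eqref{eq:plugin}. Multiplying by $w^\top$ and using $w^\top g_y=\tau_y(w,\kappa)$, we get $\tau_y(w,\kappa)=\|w\|_{S_y}$. Hence~\eqref{eq:kkt} becomes
\[
a=\kappa\sum_{y\in\mc Y}\frac{S_yw}{\|w\|_{S_y}},\qquad y(w^\top\msa_y-b)=\kappa\|w\|_{S_y}\quad\forall y\in\mc Y .
\]
These are the conditions~\eqref{eq:kkt} for the moments $(\msa_y,S_y)$ and zero radii. By Proposition~\ref{prop:opt}, $\theta$ is the nominal surrogate of $S_{+1},S_{-1}$, and its value is $\kappa$.

(ii) Let $h\in\mc L\setminus\{0\}$, $H=h(S)$ and $w\ne0$. If $\QQ_{h,h}(S+D\parallel S)\le\rho$, then
\[
w^\top Dw\le\|H^{-1/2}DH^{-1/2}\|_F\,w^\top Hw\le\sqrt\rho\,w^\top Hw .
\]
Equality holds for the feasible matrix $D=\sqrt\rho\,Hww^\top H/(w^\top Hw)\succeq0$. Thus $\QQ_{h,h}$ induces
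\begin{equation}\label{eq:Qhh}
\tau(w;S)=\|w\|_{S+\sqrt\rho\,h(S)} .
\end{equation}
Take $\varphi_y=\QQ_{h_y,h_y}$ and $\rho_y=1$ if $h_y\ne0$. If $h_y=0$, take $\varphi_y=\QQ_{k_0,k_0}$ and $\rho_y=0$. These divergences are monotone by Proposition~\ref{prop:families}. By~\eqref{eq:level} and~\eqref{eq:Qhh}, problem~\eqref{eq:robust} has the same objective function as the nominal problem for~\eqref{eq:plugin}.
\end{proof}

Given Lemma~\ref{lem:transfer}(a), the first implication below could also be deduced from Ameur's theorem~\cite{ameur03}. We derive it directly from Proposition~\ref{prop:subgrad}. The reduction to a direct sum follows~\cite[Section~2.2]{ameur14}.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(a)$\Rightarrow$(b). By Lemma~\ref{lem:transfer}, each $\tau(\cdot\,;S)$ is a norm and $\Delta\ge0$. It suffices to prove that
\begin{equation}\label{eq:Kmono}
K_{v,S'}\le K_{w,S}\quad\Longrightarrow\quad\Delta(v;S')\le\Delta(w;S),
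\end{equation}
since then $\Phi(K_{w,S})=\Delta(w;S)$ is well defined and non-decreasing. If $w=0$, then $v=0$ and there is nothing to prove, so let $w\neq0$.

Put $\bar S=\diag(S,S')$. The matrix $[\,I~~0\,]$ is admissible for $(\bar S,S)$, and its transpose is admissible for $(S,\bar S)$. Lemma~\ref{lem:transfer}(a) gives $\Delta((w,0);\bar S)=\Delta(w;S)$. In the same way, $\Delta((0,v);\bar S)=\Delta(v;S')$. For $\alpha\in[0,\pi/2]$, define
\[
u(\alpha)=(w\sin\alpha,\,v\cos\alpha),\qquad\psi(\alpha)=\Delta(u(\alpha);\bar S).
\]
The function $\psi$ is continuous. Fix $\alpha\in(0,\pi/2)$, so that $u(\alpha)\ne0$, and pick a subgradient of $\tau(\cdot\,;\bar S)$ at $u(\alpha)$. By Proposition~\ref{prop:subgrad}, inequality~\eqref{eq:lower} holds at $u(\alpha)$ with $z=h(\bar S)u(\alpha)$ for some $h\in\mc L$. Let $\nu$ represent $h$ as in~\ref{L1}. Then
\begin{align*}
\liminf_{\eps\downarrow0}\frac{\psi(\alpha+\eps)-\psi(\alpha)}{\eps}&\ge2\,\dot u(\alpha)^\top h(\bar S)u(\alpha)\\
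&=\sin(2\alpha)\int\big(K_{w,S}(t)-K_{v,S'}(t)\big)\,\nu(\mathrm dt)\ge0 .
\end{align*}
A continuous function whose lower right Dini derivative is non-negative throughout an interval is non-decreasing. Hence $\psi(0)\le\psi(\pi/2)$, which is~\eqref{eq:Kmono}.

(b)$\Rightarrow$(c). Define
\[
\mc Z(S)=\{D=D^\top:~S+D\succeq0,~~v^\top Dv\le\Delta(v;S)~\forall v\}.
\]
This set is convex and compact, and it contains $0$. Its gauge
\[
\varphi(\Sigma\parallel S)=\inf\{r>0:~\Sigma-S\in r\mc Z(S)\}
\]
is therefore a covariance divergence, whose ball of radius $1$ is $S+\mc Z(S)$. This ball consists of all $\Sigma\succeq0$ with $\|\cdot\|_\Sigma\le\tau(\cdot\,;S)$. For $g\in\partial\tau(w;S)$, it contains $\Sigma=gg^\top$, which satisfies $\|w\|_\Sigma=\tau(w;S)$. Hence $\varphi$ induces $\tau$ at radius $1$.

It remains to check monotonicity. Let $S'=ASA^\top+N\succ0$ with $\|A\|\le1$ and $N\succeq0$, and let $D\in\mc Z(S)$. Then $S'+ADA^\top=A(S+D)A^\top+N\succeq0$. Moreover, Lemma~\ref{lem:profile} gives
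\[
v^\top ADA^\top v\le\Phi(K_{A^\top v,S})\le\Phi(K_{v,S'})=\Delta(v;S')\qquad\forall v .
\]
Thus $A\mc Z(S)A^\top\subseteq\mc Z(S')$, and so $\varphi(A\Sigma A^\top+N\parallel S')\le\varphi(\Sigma\parallel S)$.

The implication (c)$\Rightarrow$(a) is immediate.
\end{proof}

\subsection{Proofs of Section~\ref{sec:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Scale invariance gives $\Delta(v/s;s^2S)=\Delta(v;S)$ for all $s>0$. Let $A$ be any matrix with $ASA^\top\preceq S'$, and take $s>\|A\|$. Then $A/s$ is admissible for $(s^2S,S')$, and Lemma~\ref{lem:transfer}(a) gives
\[
\Delta(A^\top v;S)=\Delta(A^\top v/s;s^2S)\le\Delta(v;S').
\]
The condition $\|A\|\le1$ can therefore be dropped from that lemma.

Let $\|w\|_S=1$. The row $A=w^\top$ satisfies $ASA^\top=1$, so $\Delta(w;S)\le\Delta(1;1)$. The column $A=Sw$ satisfies $AA^\top\preceq S$ by the Cauchy-Schwarz inequality, and $A^\top w=1$, so $\Delta(1;1)\le\Delta(w;S)$. By homogeneity, $\tau(w;S)=\tau(1;1)\|w\|_S$ for all $w$. By~\eqref{eq:tau}, $\tau(1;1)=c_y(\kappa)$. The statement about the slope follows from Proposition~\ref{prop:opt} and strict convexity on $\mc W$.

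For the Fisher-Rao distance, write the univariate moments as $(m,s^2)$ and substitute $m=\sqrt2\,u$. Then~\eqref{eq:fr} becomes $4(\mathrm du^2+\mathrm ds^2)/s^2$, which is the classical half-plane description of the Gaussian family~\cite{atkinson}. The ball is thus the hyperbolic disk of radius $\rho_y/2$ around $(u,s)=(0,1)$. This is the Euclidean disk with center $(0,\cosh(\rho_y/2))$ and radius $\sinh(\rho_y/2)$. Maximizing $\sqrt2\,u/\kappa+s$ over it gives~\eqref{eq:frweight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
Let $w\ne0$, $D=\Sigma-S$ and $H_{ij}=2\lambda_i\lambda_j/(\lambda_i+\lambda_j)$. Since $D$ is symmetric, $\Tr[D^2S^{-1}]=\sum_{i,j}D_{ij}^2/H_{ij}$. The Cauchy-Schwarz inequality gives $w^\top Dw\le\sqrt\rho\,\Omega(w)$ on the ball, with equality for $D_{ij}=\sqrt\rho\,H_{ij}w_iw_j/\Omega(w)$. This matrix is positive semidefinite, because
\[
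H_{ij}=2\int_0^\infty\lambda_ie^{-s\lambda_i}\,\lambda_je^{-s\lambda_j}\,\mathrm ds
\]
is a Gram matrix. It is therefore feasible, which proves the formula for $\tau$. Finally,
\[
\frac12\frac{\partial\tau^2}{\partial w_i}=\lambda_iw_i+\frac{\sqrt\rho}{\Omega(w)}\,w_i\sum_jH_{ij}w_j^2=(\lambda_i+h(\lambda_i))w_i .\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:validity}}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Write $S=\covsa_y$ and $R_t=(tI+(1-t)S)^{-1}$, and let $\kappa$ and $g_{\pm1}$ be as in~\eqref{eq:kkt}. For each $s>1$, we have $\tau_y\ge\sqrt s\,\|\cdot\|_S$ once $\rho_y$ is large. Hence $\kappa\to0$. The subgradients of the fixed norm $\tau_{-y}$ are bounded, so
\[
\tilde a=\kappa g_y=a-\kappa g_{-y}\to a .
\]
By Proposition~\ref{prop:subgrad}, $\tilde a=f(S)w$ for some $f\in\mc L\setminus\{0\}$. By~\ref{L2} and~\ref{L1}, there is a measure $\nu$ with $1/f(x)=\int(t+(1-t)x)^{-1}\nu(\mathrm dt)$. Therefore $w=\int R_t\tilde a\,\nu(\mathrm dt)$.

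The function $a^\top R_t\tilde a$ converges uniformly on $[0,1]$ to the positive continuous function $a^\top R_ta$. Since $a^\top w=1$, the measure $\pi(\mathrm dt)=a^\top R_t\tilde a\,\nu(\mathrm dt)$ is a probability measure for large $\rho_y$, and
\[
w=\int\frac{R_t\tilde a}{a^\top R_t\tilde a}\,\pi(\mathrm dt).
\]
The integrand converges to $w_{y,t}$ uniformly in $t$, and $\mc R_y$ is convex and compact. Thus $\mathrm{dist}(w,\mc R_y)\to0$. In particular $w$ stays bounded, and $|w^\top\msa_{-y}-b|=\kappa\tau_{-y}(w,\kappa)\to0$.

Conversely, each $\bar w\in\mc R_y$ equals $r(S)a$ for a non-zero finite sum $r(x)=\sum_j\nu_j/(t_j+(1-t_j)x)$ with $\nu_j\ge0$. The function $xr(x)$ belongs to $\mc L$ by~\ref{L1}, so $h=1/r\in\mc L$ by~\ref{L2}. The divergence $\varphi_y=\QQ_{h,h}$ is finite and has bounded balls. By~\eqref{eq:Qhh}, the slope $w$ is a positive multiple of $(\rho_y^{-1/2}S+h(S))^{-1}\tilde a$, and this vector tends to $h(S)^{-1}a=\bar w$. Since $a^\top w=a^\top\bar w=1$, we conclude that $w\to\bar w$.
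\end{proof}

The last proof uses the Kantorovich inequality~\cite{horn}: if $G\succ0$ has condition number at most $\chi$, then
\begin{equation}\label{eq:kantorovich}
(u^\top Gu)(u^\top G^{-1}u)\le\frac{(1+\chi)^2}{4\chi}\,\|u\|_2^4\qquad\forall u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Write $S=\covsa_{-1}$ and $T=\covsa_{+1}$. For non-zero $w$ and $g$, put
\[
\gamma(w,g)=\frac{g^\top w}{\|w\|_S\,\|g\|_{S^{-1}}}.
\]
By the Cauchy-Schwarz inequality, $\gamma(w,g)\le1$, with equality exactly when $g$ is a positive multiple of $Sw$.

(i) Let $\theta=(w,b)$ and $\theta'=(w',b')$ have values $\kappa$ and $\kappa'$. The balls are nested, so $\kappa\le\kappa'$. By Theorem~\ref{thm:reweight}, $\tau_{+1}(\cdot,\kappa)=c(\kappa)\|\cdot\|_T$, where $c\equiv1$ if $\rho_{+1}=0$. Conditions~\eqref{eq:kkt} and Lemma~\ref{lem:transfer}(c) give
\[
\Co(\theta)=\kappa c(\kappa)\le\kappa'c(\kappa')=\Co(\theta'),
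\]
and the inequality is strict if $\kappa<\kappa'$.

Let $g_{\pm1}$ satisfy~\eqref{eq:kkt} for $\theta$. As in the geometric interpretation of the MPM~\cite{lanckriet}, consider the point
\[
x=\msa_{-1}+\kappa g_{-1}=\msa_{+1}-\kappa g_{+1}.
\]
Since $g_{+1}^\top w'\le c(\kappa)\|w'\|_T$, we have
\begin{equation}\label{eq:side}
w'^\top x-b'=(w'^\top\msa_{+1}-b')-\kappa g_{+1}^\top w'\ge\big(\Co(\theta')-\Co(\theta)\big)\|w'\|_T\ge0 .
\end{equation}
It follows that
\[
\Va(\theta')=\frac{b'-w'^\top\msa_{-1}}{\|w'\|_S}\le\frac{\kappa g_{-1}^\top w'}{\|w'\|_S}\le\kappa\|g_{-1}\|_{S^{-1}} .
\]
On the other hand, $\Va(\theta)=\kappa g_{-1}^\top w/\|w\|_S$ by~\eqref{eq:kkt}. Therefore
\begin{equation}\label{eq:ratio}
\Va(\theta)\ge\gamma(w,g_{-1})\,\Va(\theta'),
\end{equation}
and by~\eqref{eq:side} this inequality is strict if $\kappa<\kappa'$.

By Proposition~\ref{prop:subgrad}, $g_{-1}=f(S)w$ for some $f\in\mc L\setminus\{0\}$. By~\ref{L1}, $f$ is non-decreasing and $f(\lambda)/\lambda$ is non-increasing. Hence $G=S^{-1}f(S)$ has condition number at most $\chi$. With $u=f(S)^{1/2}w$, we have
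\[
g_{-1}^\top w=\|u\|_2^2,\qquad\|g_{-1}\|_{S^{-1}}^2=u^\top Gu,\qquad\|w\|_S^2=u^\top G^{-1}u .
\]
Inequality~\eqref{eq:kantorovich} now gives $\gamma(w,g_{-1})\ge2\sqrt\chi/(1+\chi)$.

If $\tau_{-1}(\cdot,\kappa)$ is a multiple of $\|\cdot\|_S$, then $\gamma(w,g_{-1})=1$ in~\eqref{eq:ratio}. By Theorem~\ref{thm:reweight}, this covers scale-invariant $\varphi_{-1}$. It also proves the ``if'' part of~(iii).

For the remaining claims, we show that~\eqref{eq:ratio} is asymptotically tight. Let $\rho_{+1}=\rho'_{-1}=0$. Fix $w\ne0$, $\kappa>0$ and $g\in\partial\tau_{-1}(w,\kappa)$. For $\eps>0$, take
\[
\covsa_{+1}=\eps^2S,\qquad\msa_{-1}=0,\qquad\msa_{+1}=a=\kappa\Big(g+\eps\frac{Sw}{\|w\|_S}\Big).
\]
Here $a\neq0$ because $a^\top w>0$. The surrogate $\theta=(w,\kappa g^\top w)$ satisfies~\eqref{eq:kkt}. It is thus a robust surrogate with value $\kappa$, and $\Va(\theta)=\kappa g^\top w/\|w\|_S$. By~\eqref{eq:nominal}, the nominal surrogate $\theta'$ has $\Va(\theta')=\|a\|_{S^{-1}}/(1+\eps)$. Hence
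\begin{equation}\label{eq:tight}
\lim_{\eps\downarrow0}\frac{\Va(\theta)}{\Va(\theta')}=\gamma(w,g).
\end{equation}

(ii) For the Quadratic divergence, $g$ is a positive multiple of $(S+\sqrt{\rho_{-1}}I)w$. Hence $\gamma(w,g)\to\gamma(w,w)$ as $\rho_{-1}\to\infty$. If $\chi=1$, then $\gamma(w,w)=1$. Otherwise, let $w$ be the sum of unit eigenvectors of $S$ for its extreme eigenvalues. Then
\[
\gamma(w,w)=\frac{2}{\sqrt{(\lambda_{\min}+\lambda_{\max})(\lambda_{\min}^{-1}+\lambda_{\max}^{-1})}}=\frac{2\sqrt\chi}{1+\chi}.
\]
By~\eqref{eq:tight}, no larger factor is valid.

(iii) It remains to prove the ``only if'' part. Suppose that $\Va(\theta)\ge\Va(\theta')$ always holds, and fix $\kappa>0$. By~\eqref{eq:tight}, $\gamma(w,g)=1$ for every $w\neq0$ and every $g\in\partial\tau_{-1}(w,\kappa)$. Since $g^\top w=\tau_{-1}(w,\kappa)$, the only subgradient at $w$ is $\tau_{-1}(w,\kappa)Sw/\|w\|_S^2$. Thus $\tau_{-1}(\cdot,\kappa)$ is differentiable away from the origin, and $\tau_{-1}(w,\kappa)/\|w\|_S$ has zero gradient there. For $d\ge2$, the set $\R^d\setminus\{0\}$ is connected, so this ratio is constant. For $d=1$, all norms are proportional.
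\end{proof}

\end{document}
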